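\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the nearly optimal use of sparsity by a derivative-free Newton conditional gradient method for constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many function evaluations a Newton step requires when the sparsity pattern of the Jacobian is known. For every symmetric pattern, we show that this number is, up to a logarithmic factor, the $\infty$-admissibility of the graph of the pattern. For arbitrary patterns we determine it up to squaring. It can be exponentially smaller than the number needed to estimate the Jacobian. The upper bounds are attained by a feasible derivative-free Newton conditional gradient method, which converges globally and quadratically under suitable conditions. For irreducible patterns, we also bound the order of convergence of every deterministic method that uses function values only.
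\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be open, let $F:\Omega\to\R^n$ be continuously differentiable, and let $C\subset\Omega$ be a convex compact set with nonempty interior. We are concerned with the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
when only values of $F$ are available and the sparsity pattern of the Jacobian is known. Thus we are given sets $S_1,\dots,S_n\subset\{1,\dots,n\}$ such that $(F'(x))_{ij}=0$ for $j\notin S_i$. We assume that $i\in S_i$. If the Jacobian is nonsingular somewhere, this can be arranged by permuting the equations.

The Newton conditional gradient method \cite{GM} solves
\begin{equation}\label{eq:newton}
F'(x_k)s=-F(x_k)
\end{equation}
and restores feasibility by a conditional gradient (CondG) procedure. Gon\c calves and Oliveira \cite{GO}, building on \cite{MMP,MPT}, globalized an inexact quasi-Newton version of it. Their sufficient condition on the quasi-Newton matrices \cite[Corollary~6]{GO} asks these to be close to the Jacobian. Their implementations use finite differences, either at every iteration or periodically between the sparse updates of \cite{BP,Schubert}. This leads to the question studied here: \emph{how many evaluations of $F$ does a given sparsity pattern make necessary?}

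If the goal is to estimate $F'(x_k)$, the answer is classical. After the column grouping and coloring techniques of \cite{CM,CPR}, Newsam and Ramsdell \cite{NR} showed that $p=\max_i|S_i|$ differences suffice, and fewer cannot determine the longest row. See \cite{Amsel} for an approximate version, and \cite{MR} for the case where products with the transpose are also available. Values of $F$ do not provide such products. Schubert's update avoids differences and converges superlinearly \cite{Marwil}, but that result gives no order above one.

Equation \eqref{eq:newton}, however, asks for one vector and not for the matrix. Dense systems still require $n$ matrix-vector products \cite{DEM}; see also \cite{HHT}. For sparse systems, it is folklore that a few long rows can be treated as a low-rank correction. We are not aware of an earlier characterization of the cost of \eqref{eq:newton} in terms of the pattern.

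The aim of this paper is to give one. We attach to the pattern two integers $a\le T$, both computable by maximum flows. For a symmetric pattern, $a$ is the $\infty$-admissibility of structural graph theory \cite{Dvorak,RT,W}. We prove that the number $\nu^*$ of Jacobian-vector products needed to solve \eqref{eq:newton} to arbitrary accuracy satisfies
\begin{align}
T&\le\nu^*\le T(T+3)/2 &&\text{for every pattern},\label{eq:main1}\\
a&\le\nu^*\le 20\,a\log_2(2n/a) &&\text{for every symmetric pattern}.\label{eq:main2}
\end{align}
Only the positions of the entries are symmetric in \eqref{eq:main2}, not their values. For instance, $O(\log n)$ products suffice for all patterns of bounded treewidth. On this class, estimating the Jacobian can take $n$ products, and splitting off the long rows can take order $\sqrt n$. We realize the upper bounds, with differences taken inside $C$, in a globally and quadratically convergent method for \eqref{eq:p}. We also prove that abandoning Newton steps cannot help much. On an irreducible pattern, no deterministic method has worst-case order above $(T+1)^{1/T}$ per evaluation.

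Section~\ref{sec:method} contains the method and its convergence analysis. Upper and lower bounds on the number of evaluations are proved in Section~\ref{sec:cost}, and Section~\ref{sec:ex} discusses examples.
\\[2mm]
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, the $j$-th largest singular value by $\sigma_j$, the pseudoinverse of $H$ by $H^\dagger$, and the projection onto $C$ by $P_C$. For index sets $I,J$, the symbols $x_I$, $A_I$ and $A_{I,J}$ denote a subvector, a block of rows and a submatrix. The space of matrices with the given pattern is $\mathcal S$.

\section{The method and its global convergence}\label{sec:method}

This section introduces the sparse elimination Newton conditional gradient (SE-CondG) method and proves its convergence.

\subsection{SE-CondG method}

Let $G$ be the directed graph on $[n]$ with an arc $i\to j$ for each $j\in S_i\setminus\{i\}$. The pattern is \emph{symmetric} if $j\in S_i$ implies $i\in S_j$, and \emph{irreducible} if $G$ is strongly connected. For $i\in[n]$ and $U\subset[n]$, define
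\[
\varphi(i,U)=\text{the largest number of vertex-disjoint paths in $G$ from $S_i$ to $U$},
\]
where a single vertex counts as a path. Clearly $\varphi(i,U)\le\min\{|S_i|,|U|\}$, and $\varphi(i,U)$ is nondecreasing in $U$. Lemma~\ref{lem:rank} will show that, once the linear equations outside $U$ are satisfied, the variables of equation $i$ retain at most $\varphi(i,U)$ degrees of freedom.

A \emph{schedule} is a chain $[n]=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_m=\emptyset$. We put
\begin{equation}\label{eq:cost}
I_j=V_{j-1}\setminus V_j,\qquad d_j=\max_{i\in I_j}\varphi(i,V_{j-1}),\qquad \nu=\sum_{j=1}^m(d_j+1)-1,
\end{equation}
and call $\nu$ its \emph{cost}. Cheap schedules are constructed in Subsection~\ref{sec:upper}. The method is the following.

\medskip\hrule\smallskip
\noindent{\bf SE-CondG method}
\smallskip\hrule
\begin{description}
\item[(S.0)] (Initialization) Take $x_0\in C$, $\alpha\in(0,1/3)$, a schedule, and a closed ball in $C$ with center $\bar x$ and radius $r>0$. Set $k=0$.
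\item[(S.1)] (Stopping test) If $F(x_k)=0$, {\bf stop}. Otherwise set $\tau_k=\min\{2^{-k},\|F(x_k)\|\}$.
\item[(S.2)] (Direction) Put $z_k=x_k+\tau_k(\bar x-x_k)$, $D_k(0)=0$ and
\[
D_k(v)=\frac{\|v\|}{\tau_kr}\Big[F\Big(z_k+\tau_kr\frac{v}{\|v\|}\Big)-F(z_k)\Big],\qquad v\ne0 .
\]
Compute $s_k=\mathrm{Elim}(D_k,-F(x_k))$.
\item[(S.3)] (Feasibility) Compute $\tilde s_k=\mathrm{CondG}(x_k+s_k,\,x_k,\,\tau_k^2\|s_k\|^2)-x_k$.
\item[(S.4)] (Backtracking) Let $\lambda_k$ be the first $\lambda$ among $1,1/2,\dots,2^{-k}$ for which
\begin{equation}\label{eq:ls}
\|F(x_k+\lambda\tilde s_k)\|\le(1-\alpha\lambda)\|F(x_k)\|,
\end{equation}
and let $\lambda_k=0$ if there is none.
\item[(S.5)] (Update) Set $x_{k+1}=x_k+\lambda_k\tilde s_k$, increase $k$ by one and return to {\bf(S.1)}.
\end{description}
\hrule\medskip

The procedure in (S.2) solves $As=b$ through a map $D$ with $D(v)\approx Av$.

\medskip\hrule\smallskip
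\noindent{\bf Elimination procedure} $s=\mathrm{Elim}(D,b)$
\smallskip\hrule
\begin{description}
\item[E0.] Set $s=0$, $Q=I$ and $j=1$.
\item[E1.] For $i\in I_j$, let the columns of $R_i$ be $d_j$ leading right singular vectors of $Q_{S_i}$. Choose $\Theta\in\R^{|V_{j-1}|\times d_j}$ such that
\begin{equation}\label{eq:theta}
\|\Theta\|_F\le1,\qquad \|(\Theta^TR_i)^{-1}\|\le8n^4\quad\text{for all } i\in I_j.
\end{equation}
\item[E2.] Apply $D$ to each column of $Q\Theta$, and let $y_i^T$ be row $i$ of the resulting matrix. Let $H$ have the rows $h_i^T$, $i\in I_j$, where $h_i=R_i(\Theta^TR_i)^{-1}y_i$. Compute $w=D(s)$.
\item[E3.] If $H$ lacks full row rank, return $0$. Otherwise replace $s$ by $s+QH^\dagger(b-w)_{I_j}$. Then replace $Q$ by $QZ$, where the columns of $Z$ are an orthonormal basis of $\ker H$.
\item[E4.] If $j=m$, return $s$. Otherwise increase $j$ by one and go to {\bf E1}.
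\end{description}
\hrule\medskip

\begin{remark}\label{rem:method}
i) As in \cite{GM,GO}, $\mathrm{CondG}(y,x,\varepsilon)$ runs the conditional gradient method with exact line search on $\min_{z\in C}\|z-y\|^2$, starting from $x$, until $\langle z-y,u-z\rangle\ge-\varepsilon$ for all $u\in C$. It accesses $C$ only through linear optimization. It stops finitely if $\varepsilon>0$ \cite{Jaggi}, and at once if $y=x$. Taking $u=P_Cy$ and adding $\langle P_Cy-y,z-P_Cy\rangle\ge0$ gives
\begin{equation}\label{eq:condg}
\|\mathrm{CondG}(y,x,\varepsilon)-P_Cy\|\le\sqrt\varepsilon .
\end{equation}
ii) Since $s=0$ in the first round, Elim applies $D$ to at most $\nu$ nonzero vectors. All evaluations of $F$ take place in $C$.

iii) A matrix satisfying \eqref{eq:theta} exists and is found without evaluating $F$. Let $\Xi$ be standard Gaussian and $\Theta=\Xi/(2n)$. Then $\|\Theta\|_F\le1$ with probability at least $3/4$. Each $\Xi^TR_i$ is square and standard Gaussian, so the distance from a column to the span of the others is the modulus of a standard normal variable. With probability at least $3/4$, all these distances (at most $n^2$) exceed $1/(4n^2)$. Their reciprocals are the row norms of the inverses. Hence \eqref{eq:theta}, which can be checked, holds with probability at least $1/2$.

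iv) Differencing an equation only along the null space of the preceding ones is the idea of the Brown and Brent methods \cite{Brent}. Sharing generic directions among rows comes from \cite{NR}, which corresponds to $m=1$ and $\nu=p$. The gain here comes from the low rank of $Q_{S_i}$.
\end{remark}

\subsection{Global convergence analysis}

We begin with the algebraic meaning of $\varphi$. It is a form of the classical relation between ranks and disjoint paths \cite{Lind}.

\begin{lemma}\label{lem:rank}
For every nonsingular $A\in\mathcal S$, every $i\in[n]$ and every $U\subset[n]$,
\[
\rank\,(A^{-1})_{S_i,U}\le\varphi(i,U).
\]
Equality holds for almost every $A\in\mathcal S$.
\end{lemma}
\begin{proof}
By Menger's theorem, some set $Z$ of $\varphi(i,U)$ vertices meets all paths from $S_i$ to $U$. Let $R$ be the set of vertices reachable from $S_i\setminus Z$ in $G-Z$. Then $R\cap U=\emptyset$, and $R\cup Z$ contains $S_i$ and every $S_j$ with $j\in R$. If $Ax$ is supported on $U$, then $A_{R,R}x_R+A_{R,Z}x_Z=0$. When $A_{R,R}$ is nonsingular, $x_{S_i}$ is therefore a linear function of $x_Z$, which proves the inequality. In general, apply this to $A+\varepsilon I$ and let $\varepsilon\to0$.

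Now take $\varphi(i,U)$ disjoint paths from $S_i$ to $U$, and let $P$ be the adjacency matrix of their arcs. For $A=I-P$, the submatrix of $A^{-1}=\sum_kP^k$ indexed by the first and the last vertices of the paths is an identity matrix. The corresponding minor of $A^{-1}$ is thus a nonzero rational function on $\mathcal S$.
\end{proof}

The next lemma shows that Elim returns an exact quasi-Newton step for a matrix close to $A$. This matrix is never formed, and in general the data do not determine it.

\begin{lemma}\label{lem:elim}
Let $A\in\mathcal S$ satisfy $\|A\|\le\beta$ and $\|A^{-1}\|\le c$, and suppose that $\|D(v)-Av\|\le\varepsilon\|v\|$ for all $v$. Put $\Lambda=(10n^5\beta c)^m$. If $2c\Lambda\varepsilon\le1$, then $s=\mathrm{Elim}(D,b)$ satisfies $Ms=b$ for some matrix $M$ with $\|M-A\|\le\Lambda\varepsilon$. Consequently,
\begin{equation}\label{eq:elim}
\|s\|\le2c\|b\|,\qquad \|s-A^{-1}b\|\le2c^2\Lambda\varepsilon\|b\| .
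\end{equation}
\end{lemma}
\begin{proof}
Put $K_j=[n]\setminus V_j$. We show by induction that after round $j$ there is a matrix $M$ with these properties:
\begin{itemize}
\item[(a)] $M_{V_j}=A_{V_j}$ and $\|M-A\|+\varepsilon\le(10n^5\beta c)^j\varepsilon$;
\item[(b)] the columns of $Q$ are an orthonormal basis of $\ker M_{K_j}$;
\item[(c)] $M_{K_j}s=b_{K_j}$ and $Q^Ts=0$.
\end{itemize}
By (a), $M$ is nonsingular with $\|M^{-1}\|\le2c$, so $Q$ has $|V_j|$ columns. For $j=0$ take $M=A$.

Suppose that the properties hold after round $j-1$. Put $e=\|M-A\|$ and let $i\in I_j$. We have
\[
Q=A^{-1}MQ+A^{-1}(A-M)Q,
\]
and the rows of $MQ$ outside $V_{j-1}$ vanish. By Lemma~\ref{lem:rank}, $Q_{S_i}$ is within $ce$ of a matrix of rank at most $d_j$. Hence $\|Q_{S_i}(I-R_iR_i^T)\|\le ce$.

Let $a_i^T$ be row $i$ of $A$, and put $g_i=Q^Ta_i$ and $g_i^\perp=(I-R_iR_i^T)g_i$. Since $a_i$ is supported on $S_i$, we get $\|g_i^\perp\|\le\beta ce$. Moreover, $y_i=\Theta^Tg_i+\xi_i$ with $\|\xi_i\|\le\varepsilon$, so that
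\[
h_i-g_i=-g_i^\perp+R_i(\Theta^TR_i)^{-1}(\Theta^Tg_i^\perp+\xi_i).
\]
For each $i\in I_j$, replace row $i$ of $M$ by $m_i^T$, where
\[
m_i=a_i+Q(h_i-g_i)+\frac{w_i-\langle a_i,s\rangle}{\|s\|^2}\,s
\]
and the last term is omitted if $s=0$. By \eqref{eq:theta}, $\|m_i-a_i\|\le9n^4(\beta ce+\varepsilon)$. As $\beta c\ge1$, the new $M$ satisfies (a).

Since $Q^Ts=0$, we have $M_{I_j}Q=H$ and $M_{I_j}s=w_{I_j}$. The matrix $MQ$ has full column rank and vanishes outside its square block $(MQ)_{V_{j-1}}$. This block is therefore nonsingular, and $H$ has full row rank. The updates in E3 now give (b) and (c), because $HH^\dagger=I$ and $Z^TH^\dagger=0$. This completes the induction.

For $j=m$ we obtain $Ms=b$. The bounds \eqref{eq:elim} follow from $\|M^{-1}\|\le2c$ and $s-A^{-1}b=M^{-1}(A-M)A^{-1}b$.
\end{proof}

The convergence theorem needs two assumptions.

\begin{assumption}\label{as1}
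There are $c,L>0$ such that, for all $x,y\in C$,
\[
F'(x)\in\mathcal S,\qquad \|F'(x)^{-1}\|\le c,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|.
\]
\end{assumption}

\begin{assumption}\label{as2}
With $s(x)=-F'(x)^{-1}F(x)$ and $d(x)=P_C(x+s(x))-x$,
\[
\|F(x)+F'(x)d(x)\|\le(1-3\alpha)\|F(x)\|\qquad\text{for all } x\in C.
\]
\end{assumption}

Assumption~\ref{as2} is the hypothesis of \cite[Theorem~5]{GO}, imposed on the exact projected Newton step instead of the computed one. Let $\beta=\max_{x\in C}\|F'(x)\|$, let $\Delta$ be the diameter of $C$, and put $\Gamma=2c+2c^2\Lambda L\Delta$.

\begin{theorem}\label{th:conv}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold. Let $k_0\ge0$ be the least integer with $2^{-k_0}\max\{\beta\Gamma,\,2Lc^2\|F(x_0)\|\}\le\alpha$, and let
\[
k_1=k_0+\big\lceil4Lc^2\|F(x_0)\|/\alpha^2\big\rceil .
\]
Then the SE-CondG method either stops at a solution of \eqref{eq:p} or converges to a solution $x_*$. In the latter case, every iteration $k\ge k_1$ uses at most $\nu+2$ evaluations of $F$ and satisfies
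\[
\|x_{k+1}-x_*\|\le(cL/2+\beta^2\Gamma)\|x_k-x_*\|^2 .
\]
\end{theorem}
\begin{proof}
Write $f_k=\|F(x_k)\|$; this sequence is nonincreasing. The segments used in (S.2) lie in $x_k+\tau_k(C-x_k)\subset C$. Hence $\|D_k(v)-F'(x_k)v\|\le L\Delta\tau_k\|v\|$.

Let $k\ge k_0$. Then $\beta\Gamma\tau_k\le\alpha$, so Lemma~\ref{lem:elim} applies with $\varepsilon=L\Delta\tau_k$. From \eqref{eq:condg}, \eqref{eq:elim} and the nonexpansiveness of $P_C$, we obtain
\begin{equation}\label{eq:dir}
\|\tilde s_k-d(x_k)\|\le\Gamma\tau_kf_k .
\end{equation}
It follows that $\|F(x_k)+F'(x_k)\tilde s_k\|\le(1-2\alpha)f_k$ and $\|\tilde s_k\|\le2cf_k$. We can now argue as for the damped Newton method (compare \cite{PT}). For $\lambda\in(0,1]$,
\[
\|F(x_k+\lambda\tilde s_k)\|\le(1-2\alpha\lambda+2Lc^2\lambda^2f_k)f_k .
\]
Thus \eqref{eq:ls} holds whenever $\lambda\le\alpha/(2Lc^2f_k)$, and in particular for $\lambda=2^{-k}$.

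As long as $f_k>\alpha/(2Lc^2)$, we get $\lambda_k\ge\alpha/(4Lc^2f_k)$, and so $f_{k+1}\le f_k-\alpha^2/(4Lc^2)$. Therefore $f_k\le\alpha/(2Lc^2)$ and $\lambda_k=1$ for all $k\ge k_1$. Such an iteration evaluates $F$ at $z_k$, at no more than $\nu$ difference points, and at $x_{k+1}$. Moreover, $f_k$ decreases geometrically, so $\sum_k\|\tilde s_k\|<\infty$ and $\{x_k\}$ converges to a zero $x_*\in C$. Finally, by \eqref{eq:dir} and $\tau_k\le f_k\le\beta\|x_k-x_*\|$,
\[
\|x_{k+1}-x_*\|\le\|x_k+s(x_k)-x_*\|+\Gamma f_k^2\le(cL/2+\beta^2\Gamma)\|x_k-x_*\|^2 .\qedhere
\]
\end{proof}

\section{The number of evaluations and its optimality}\label{sec:cost}

We now compare $\nu$ with what any method must spend. Define
\[
a=\max_{\emptyset\ne U\subset[n]}\ \min_{i\in U}\varphi(i,U).
\]
For a symmetric pattern and $i\in U$, the number $\varphi(i,U)$ counts paths from $i$ to $U$ that share only the vertex $i$, the trivial path included. So $a$ is the $\infty$-admissibility of $G$ in the convention of \cite{W}. Define also
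\begin{equation}\label{eq:peel}
U_0=[n],\qquad U_t=\{i\in U_{t-1}:\varphi(i,U_{t-1})>t\},\qquad T=\min\{t:U_t=\emptyset\}.
\end{equation}
By the monotonicity of $\varphi$, a set attaining the maximum in the definition of $a$ is contained in $U_t$ for all $t<a$. Hence $a\le T\le p\le n$.

\subsection{Upper bounds}\label{sec:upper}

The definition of $a$ provides one cheap equation in each set $U$. Eliminating these one at a time would take $n$ rounds. The following lemma shows that, for symmetric patterns, at least half of the equations in $U$ are cheap. Its induction is modeled on Mader's proof that dense graphs have highly connected subgraphs \cite{Mader}.

\begin{lemma}\label{lem:avg}
If the pattern is symmetric, then every $U\subset[n]$ satisfies
\[
\Phi(U):=\sum_{i\in U}\varphi(i,U)\le10a|U| .
\]
\end{lemma}
\begin{proof}
If $|U|<4a$, use $\Phi(U)\le|U|^2$. For $|U|\ge4a$ we prove, by induction on $|U|$, the stronger bound
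\begin{equation}\label{eq:mader}
\Phi(U)\le10a(|U|-2a).
\end{equation}
Let $W=\{i\in U:\varphi(i,U)>4a\}$. If $|W|\le a$, then $\Phi(U)\le a|U|+4a|U|\le10a(|U|-2a)$. This covers the case $|U|=4a$.

Suppose that $|W|>a$. By the definition of $a$, some $v\in W$ has $\varphi(v,W)\le a$. By Menger's theorem, some set of at most $a$ vertices meets all paths from $S_v$ to $W$. This set contains $v$, because $v\in S_v\cap W$. Write it as $Z\cup\{v\}$ with $v\notin Z$, and pick $w\in W$ outside it.

Let $P'$ be the component of $v$ in $G-Z$, and let $P''=[n]\setminus(P'\cup Z)$. Then $w\in P''$. Otherwise, a path from $v$ to $w$ in $G-Z$, with its first vertex removed, would join $S_v$ to $W$ and avoid $Z\cup\{v\}$. Put
\[
U'=(U\cap P')\cup Z,\qquad U''=(U\cap P'')\cup Z .
\]
By symmetry, no arc joins $P'$ and $P''$ in either direction. So, for $i\in U\cap P'$, every path from $S_i$ to $U$ meets $U'$, and truncating paths gives $\varphi(i,U)\le\varphi(i,U')$. Likewise, $\varphi(i,U)\le\varphi(i,U'')$ for $i\in U\cap P''$. For $i\in U\cap Z$, the inclusion $U\subset U'\cup U''$ gives $\varphi(i,U)\le\varphi(i,U')+\varphi(i,U'')$. Altogether, $\Phi(U)\le\Phi(U')+\Phi(U'')$.

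The cases $i=v$ and $i=w$ show that $|U'|>4a$ and $|U''|>4a$. Since $|U'|+|U''|\le|U|+2a$, both sets are smaller than $U$. The induction hypothesis yields $\Phi(U)\le10a(|U'|+|U''|-4a)$, which implies \eqref{eq:mader}.
\end{proof}

\begin{theorem}\label{th:upper}
Schedules with the following costs can be computed from the pattern in polynomial time:
\begin{itemize}
\item[i)] $\nu\le T(T+3)/2$, for every pattern;
\item[ii)] $\nu\le20a\log_2(2n/a)$, with $m\le\log_2(2n/a)$ rounds, for every symmetric pattern.
\end{itemize}
\end{theorem}
\begin{proof}
i) Use the chain \eqref{eq:peel} with repetitions deleted. The round that removes $U_{t-1}\setminus U_t$ contributes at most $t+1$ to the sum in \eqref{eq:cost}.

ii) Put $V_j=\{i\in V_{j-1}:\varphi(i,V_{j-1})\ge20a\}$. Then $d_j+1\le20a$, and $|V_j|\le|V_{j-1}|/2$ by Lemma~\ref{lem:avg}. After $\lfloor\log_2(n/a)\rfloor$ rounds fewer than $2a$ indices remain, and the next round removes them all.

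Each value of $\varphi$ is a maximum flow. To compute $a$, start from $U=[n]$ and repeatedly delete an index $i\in U$ that minimizes $\varphi(i,U)$. By monotonicity, $a$ is the largest minimum encountered.
\end{proof}

\subsection{Lower bounds}

We first treat one Newton equation. The algorithm knows the pattern and the right-hand side. It chooses vectors $v$ adaptively, by arbitrary measurable and possibly random rules, and receives the exact products $Av$.

\begin{theorem}\label{th:linear}
Let $b=(1,\dots,1)^T$. There is $\varepsilon_0>0$, depending only on the pattern, with the following property. For every algorithm that returns a vector $\hat x$ after fewer than $T$ products, there is $A\in\mathcal S$ with $\|A-I\|\le1/2$ such that $\|\hat x-A^{-1}b\|\ge\varepsilon_0$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Let the entries of $A-I$ on the pattern be independent centered normal variables with standard deviation $1/(10n)$. By Markov's inequality for $\|A-I\|_F^2$, we have $\|A-I\|\le1/2$ with probability at least $0.96$. Put $x=A^{-1}b$. Fix the random choices of the algorithm, and assume without loss of generality that it queries exactly $T-1$ vectors $v_1,\dots,v_{T-1}$. Let $X_t$ be the span of $v_1,\dots,v_t$, and define
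\[
\delta_{i,t}=\dist\big(x_{S_i},(X_t)_{S_i}\big),\qquad \delta_t=\min_{i\in U_t}\delta_{i,t}\quad(0\le t<T),\qquad \delta_T=\|x-\hat x\| .
\]
We bound each $\delta_t$ from below in terms of $\delta_{t-1}$.

Let $1\le t\le T$ and condition on the first $t-1$ answers. They determine $X_t$ if $t<T$, and $\hat x$ if $t=T$. Conditionally, $A$ is an isotropic Gaussian, with the same standard deviation, on a translate of $\mathcal L=\{E\in\mathcal S:EX_{t-1}=0\}$. For $t<T$ and $i\in U_t$, let $\Pi$ be the projector onto the orthogonal complement of $(X_t)_{S_i}$, and put $g(A)=\Pi(A^{-1}b)_{S_i}$. For $t=T$, put $g(A)=A^{-1}b-\hat x$. Thus $\|g(A)\|$ equals $\delta_{i,t}$ or $\delta_T$, respectively.

On any line, a component $\psi$ of $g$ is a quotient of polynomials of degree at most $n$. If $\psi\not\equiv0$, then $\psi'/\psi$ is a sum of at most $2n$ terms $\pm1/(\,\cdot-\zeta)$, where $\zeta$ runs over the complex zeros and poles. So, for $\eta>0$, the inequality $|\psi|<\eta|\psi'|$ can hold only within distance $2n\eta$ of such a $\zeta$. This set has length at most $8n^2\eta$, and hence probability at most $32n^3\eta$. We apply this to every component of $g$ and every direction in an orthonormal basis of $\mathcal L$. Except with probability $32n^6\eta$, the directional derivatives of $g$ then satisfy
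\begin{equation}\label{eq:anti}
\|g(A)\|\ge\frac{\eta}{n}\,\|\partial_Eg(A)\|\qquad\text{for all } E\in\mathcal L \text{ with } \|E\|_F=1 .
\end{equation}

Suppose that $\delta_{t-1}>0$, and let $j\in U_{t-1}$. There is a unit vector $u$, supported on $S_j$ and orthogonal to $X_{t-1}$, with $\langle u,x\rangle=\delta_{j,t-1}$. If $e_j$ is the $j$-th coordinate vector, then $E=e_ju^T$ belongs to $\mathcal L$ and
\[
\partial_E(A^{-1}b)=-\delta_{j,t-1}A^{-1}e_j .
\]
For $t<T$, the kernel of $\Pi$ has dimension at most $t$. Therefore some column of $\Pi(A^{-1})_{S_i,U_{t-1}}$ has norm at least $\sigma_{t+1}((A^{-1})_{S_i,U_{t-1}})/\sqrt n$. Let $\sigma$ be the least of $\sigma_n(A^{-1})$ and of these singular values over $1\le t<T$ and $i\in U_t$. If \eqref{eq:anti} holds for all the maps $g$ of step $t$, we conclude that
\[
\delta_t\ge\eta n^{-3/2}\sigma\,\delta_{t-1}.
\]

There are at most $n^2$ maps $g$ in all. With $\eta=1/(320n^8)$, it follows that
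\[
\delta_T\ge(\eta n^{-3/2}\sigma)^T\delta_0
\]
with probability at least $0.9$. The right-hand side does not depend on the algorithm. It is almost surely positive: $\sigma>0$ by Lemma~\ref{lem:rank} and \eqref{eq:peel}, and $\delta_0>0$ because each component of $x$ is a rational function equal to $1$ at $A=I$. Choose $\varepsilon_0>0$ so that it exceeds $\varepsilon_0$ with probability at least $0.9$. Then $\|A-I\|\le1/2$ and $\delta_T\ge\varepsilon_0$ hold together with probability at least $0.76$. Averaging over the random choices of the algorithm and applying Fubini's theorem gives the required matrix.
\end{proof}

A method for \eqref{eq:p} need not compute Newton steps, and it may reuse all earlier values, as secant methods do. The next theorem covers all such methods, even if they evaluate $F$ outside $C$. Its proof moves the zero by perturbations that preserve earlier answers, a device used for scalar equations in \cite{BWW}.

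\begin{theorem}\label{th:order}
Let the pattern be irreducible and let $\alpha\in(0,1/3)$. Consider any deterministic method that evaluates $F$ at points $u_1,u_2,\ldots\in\R^n$, each chosen from the preceding values. There are a $C^2$ map $F:\R^n\to\R^n$ satisfying Assumptions~\ref{as1} and~\ref{as2}, whose unique zero $x_*$ lies in $C$, and a constant $K$ such that
\[
\|u_k-x_*\|\ge\exp\big(-K(T+1)^{k/T}\big)\qquad\text{for all } k\ge1 .
\]
\end{theorem}
\begin{proof}
Put $\mu=(1-3\alpha)/5$. Suppose that $\|F'-I\|\le\mu$ on $\R^n$ and that $F$ has a zero $x_*\in C$. Then $\|F(x)\|\ge(1-\mu)\|x-x_*\|$ and $\|x+s(x)-x_*\|\le2\mu\|x-x_*\|/(1-\mu)$. Hence the zero is unique, and
\[
\|F(x)+F'(x)d(x)\|\le(1+\mu)\dist(x+s(x),C)\le5\mu\|F(x)\| ,
\]
which is Assumption~\ref{as2}. We construct a map of this kind with bounded second derivative.

\smallskip\noindent\emph{Moving a zero away from affine subspaces.}
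By irreducibility, $\varphi(i,U)\ge1$ whenever $U\ne\emptyset$. By Lemma~\ref{lem:rank} and continuity, there are a ball $\mathcal B$ in $\mathcal S$, with center $A$, and $\sigma\in(0,1]$ such that every $B\in\mathcal B$ satisfies
\[
\|B-I\|\le\mu,\qquad \sigma_{\varphi(i,U)}\big((B^{-1})_{S_i,U}\big)\ge\sigma\quad\text{for all } i \text{ and all } U\neq\emptyset .
\]
Put $\gamma=\sigma/(2n^3)$. Let $B\in\mathcal B$, $z\in\R^n$, $\rho>0$ and $U\ne\emptyset$. Consider at most $n^2$ pairs $(i,\mathcal H)$, where $\mathcal H$ is an affine subspace of $\R^{S_i}$ of dimension less than $\varphi(i,U)$. We claim that some $\xi$ supported on $U$, with $\|\xi\|\le\rho$, satisfies
\begin{equation}\label{eq:avoid}
\dist\big((z+B^{-1}\xi)_{S_i},\mathcal H\big)\ge\gamma\rho\qquad\text{for all these pairs.}
\end{equation}
Indeed, each $\mathcal H$ has a unit normal $h$ with $\|h^T(B^{-1})_{S_i,U}\|\ge\sigma$. Some entry of this row vector has modulus at least $\sigma/\sqrt n$. If the entries of $\xi_U$ are independent and uniform on $[-\rho/\sqrt n,\rho/\sqrt n]$, a given pair thus violates \eqref{eq:avoid} with probability at most $n\gamma/\sigma=1/(2n^2)$. The claim follows.

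\smallskip\noindent\emph{The induction.}
We answer the evaluations in blocks of length $T$. After $l$ blocks we have a smooth map $F^l$, a point $z^l$ and a radius $R_l\in(0,1]$ such that:
\begin{itemize}
\item[(a)] $F^l$ agrees with all answers given so far, and its Jacobians lie in $\mathcal B$;
\item[(b)] $F^l(z^l)=0$, and $F^l$ is affine on the ball of radius $R_l$ about $z^l$;
\item[(c)] $\|(u_k-z^l)_{S_i}\|\ge R_l$ for all $i$ and all $k\le lT$.
\end{itemize}
We start from $F^0(x)=A(x-\bar x)$, $z^0=\bar x$ and $R_0=\min\{r,1\}$, with $\bar x$ and $r$ as in (S.0). Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\eta_0\in(0,\gamma/16]$ be a constant to be chosen below. For the next block, write
\[
R=R_l,\quad \eta=2^{-l}\eta_0,\quad \rho_t=\eta^tR^{t+1},\quad v_t=u_{lT+t},\quad \chi_i(x)=\chi\big(\|(x-z^l)_{S_i}\|/R\big),
\]
and put $z_0=z^l$.

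For $t=1,\dots,T$, suppose that the current map equals $B(x-z_{t-1})$ on the ball of radius $R/2$ about $z^l$, for some $B\in\mathcal B$. When the method proposes $v_t$, apply \eqref{eq:avoid} with $z=z_{t-1}$, $\rho=\rho_t$, $U=U_{t-1}$ and the following pairs.
\begin{itemize}
\item If $t<T$, pair each $i\in U_t$ with the affine hull of $(v_1)_{S_i},\dots,(v_t)_{S_i}$. This is allowed by \eqref{eq:peel}.
\item If $t=T$, pair each $i\in[n]$ with each of the single points $(v_1)_{S_i},\dots,(v_T)_{S_i}$. This is allowed by irreducibility.
\end{itemize}
Set $z_t=z_{t-1}+B^{-1}\xi$. Then $\|z_t-z_{t-1}\|\le2\rho_t$ and $\|z_t-z^l\|\le4\eta R^2\le R/4$.

For each $i\in U_{t-1}$ there is an affine function $\psi_i$ of $x_{S_i}$ such that
\[
\psi_i(v_1)=\dots=\psi_i(v_{t-1})=0,\qquad \psi_i(z_t)=-\xi_i,\qquad \|\nabla\psi_i\|\le2\eta R/\gamma .
\]
For $t=1$ take a constant. For $t>1$, the preceding step shows that $(z_t)_{S_i}$ is at distance at least $\gamma\rho_{t-1}-2\rho_t\ge\gamma\rho_{t-1}/2$ from the affine hull of $(v_1)_{S_i},\dots,(v_{t-1})_{S_i}$. Since $|\xi_i|\le\eta R\rho_{t-1}$, such a function exists.

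Add $\chi_i\psi_i$ to component $i$ of the current map, for each $i\in U_{t-1}$, and answer the query $v_t$ with the new map. All earlier answers are preserved, since $\chi_i$ vanishes at the points of earlier blocks by (c). The new map is affine on the ball of radius $R/2$ about $z^l$ and vanishes at $z_t$.

On the support of $\chi_i$ we have $|\psi_i|\le5\eta R^2/\gamma$. Hence $\chi_i\psi_i$ and its first two derivatives are bounded by $K_1\eta$, where $K_1$ depends only on $n$, $\gamma$ and $\chi$. Each block has $T$ steps, and the values of $\eta$ over all blocks sum to $2\eta_0$. We can therefore fix $\eta_0$ so small that all Jacobians of all the maps constructed lie in $\mathcal B$.

At the end of the block, let $F^{l+1}$ be the current map and set
\begin{equation}\label{eq:radius}
z^{l+1}=z_T,\qquad R_{l+1}=\gamma\rho_T=\gamma(2^{-l}\eta_0)^TR_l^{T+1}\le R_l/4 .
\end{equation}
Properties (a) and (b) hold. Property (c) holds for the new points by the choice made at $t=T$, and for the old points because $\|z^{l+1}-z^l\|\le R_l/4$.

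\smallskip\noindent\emph{The limit.}
The maps $F^l$ converge uniformly, together with their first two derivatives, to a map $F$ that agrees with all answers. The points $z^l$ converge to a zero $x_*$ of $F$, with $\|x_*-z^l\|\le R_l/3$. In particular $x_*\in C$, and Assumptions~\ref{as1} and~\ref{as2} hold. By (c), $\|u_k-x_*\|\ge R_l/2$ for $k\le lT$. By \eqref{eq:radius},
\[
\ln(1/R_{l+1})=(T+1)\ln(1/R_l)+O(l+1),
\]
so $\ln(1/R_l)=O((T+1)^l)$. Taking $l=\lceil k/T\rceil$ completes the proof.
\end{proof}

To collect the results, let $\nu^*$ be the least integer such that, for every $\varepsilon>0$, some algorithm using $\nu^*$ products solves every nonsingular system $As=b$, $A\in\mathcal S$, with error less than $\varepsilon$ and probability at least $1/2$. The \emph{order per evaluation} of a convergent run is $\liminf_k(\ln(1/\epsilon_k))^{1/k}$, where $\epsilon_k$ is the least error among the first $k$ evaluation points.

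\begin{corollary}\label{cor:main}
Inequalities \eqref{eq:main1} and \eqref{eq:main2} hold. Moreover, for an irreducible pattern, the best order per evaluation $\rho^*$ that deterministic methods can guarantee under Assumptions~\ref{as1} and~\ref{as2} satisfies
\[
2^{1/(\nu+2)}\le\rho^*\le(T+1)^{1/T}\le(a+1)^{1/a},
\]
where $\nu$ is the cost of any schedule, for example one from Theorem~\ref{th:upper}.
\end{corollary}
\begin{proof}
Theorem~\ref{th:linear} gives $\nu^*\ge T\ge a$. Lemma~\ref{lem:elim} with $\varepsilon=0$ gives $\nu^*\le\nu$, and Theorem~\ref{th:upper} bounds $\nu$. The bounds on $\rho^*$ follow from Theorem~\ref{th:conv}, with any fixed rule for choosing $\Theta$, and from Theorem~\ref{th:order}.
\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} lists worst-case numbers of products per Newton step for four classes of patterns. The column ``Jacobian'' is the cost $p$ of estimating the matrix. The column ``Long rows'' is $\min_q(q+h_q)$, where $h_q$ is the number of rows with more than $q$ entries. Up to one product, this is the cost of estimating the short rows and treating the others as a low-rank correction. It is of order $\sqrt n$ already for a tree with $\sqrt n$ vertices that each carry $\sqrt n$ leaves.

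\begin{table}[h]
\centering
\caption{Products per Newton step, worst case over each class}\label{tab}
\vspace{2mm}
{\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Pattern & Jacobian & Long rows & Elim & Lower bound\\
\hline
Trees & $n$ & $\Omega(\sqrt n)$ & $O(\log n)$ & $\Omega(\log n/\log\log n)$\\
Treewidth $w\ge1$ & $n$ & $\Omega(\sqrt n)$ & $O(w\log n)$ & $w+1$\\
Planar graphs & $n$ & $\Omega(\sqrt n)$ & $O(n^{1/3}\log n)$ & $\Omega(n^{1/3})$\\
$|S_i|=p$ for all $i$ & $p$ & $p$ & $p$ & $p$\\
\hline
\end{tabular}}
\end{table}

A graph of treewidth $w$ has $a\le w+1$. To see this, take a perfect elimination ordering of a chordal supergraph with cliques of size at most $w+1$, and let $i$ be the first vertex of $U$. Every nontrivial path from $i$ to $U$ contains one of the at most $w$ later neighbors of $i$ in the supergraph. Equality holds if the graph contains a clique of size $w+1$.

In the complete $h$-ary tree of height $h\ge2$, induction shows that every vertex of height at least $t$ lies in $U_t$ for $t\le h$. Hence $T>h$, while $a=2$ and $n\le2h^h$. So the logarithm in \eqref{eq:main2} cannot be replaced by $o(\log n/\log\log n)$.

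Wei\ss auer \cite[Section~4]{W} proved that $a=O(n^{1/3})$ on every class of graphs excluding a fixed topological minor, and gave planar graphs with $a=\Omega(n^{1/3})$. This yields the third row. In the last row, which includes periodic stencils, \eqref{eq:peel} gives $T=p$. There a Newton step costs exactly as many products as the whole Jacobian.

Symmetry cannot be dropped from \eqref{eq:main2}. For the Hessenberg pattern $S_i=\{1,\dots,\min\{i+1,n\}\}$, the least index $i$ of any set $U$ has $\varphi(i,U)\le2$, so $a\le2$. Yet step $t$ of \eqref{eq:peel} removes at most $t$ indices, and therefore $T(T+1)/2\ge n$.

These results count evaluations in exact arithmetic. The elimination procedure uses dense linear algebra, and it has not been tested numerically. The lower bounds concern high accuracy, since $\varepsilon_0$ may be very small. A characterization of $\nu^*$ within a constant factor for every pattern remains open.

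\end{document}
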